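# How Much Can a Better Head Recover? A Sharp-Order Lower Bound on Model Completeness Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The *model completeness error* of a concept autoencoder is the error of the best prediction head on its concepts. Kůr et al. (2026) bound it from above by the *fidelity error*, but cannot certify how tight that bound is. We prove a converse. Suppose that the latent distribution is log-concave, the model's head is affine, and $m$ linear concept coordinates are decoded by least squares. Then fidelity error is at most $\sqrt{8(m+2)}$ times model completeness error, for every latent and output dimension. A PCA example has ratio exactly $\sqrt{m+1}$, so the order is optimal. To our knowledge, earlier results give only order $m$. The proof also shows that every hyperplane shadow of a convex body $K\subset\mathbb R^n$ with identity covariance has volume at most $\sqrt{n+1}\,\operatorname{vol}(K)$, which is again of optimal order.

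## 1 Introduction

Concept-based explanations summarize a network's latent representation by a few quantities that a person can inspect. When a summary fails to reproduce the network's predictions, there are two possible causes. The concepts may lack the necessary information, or the decoder may fail to use it.

Kůr et al. (2026) separate these causes. For a concept autoencoder $A$, the fidelity error $\mathrm{FE}(A)$ evaluates the given decoder, while the model completeness error $\mathrm{MCE}(A)$ allows any head. If the model's head $g$ is $L_g$-Lipschitz, they relate both to the reconstruction error:
$$\mathrm{MCE}(A)\le \mathrm{FE}(A)\le L_g\,\mathrm{RE}(A).\tag{1}$$
They observe that the constant $L_g$ is optimal. For the first inequality, they train alternative heads and find gains of at most about 9%. As they note, this cannot exclude a much better head that training missed. Excluding one requires a lower bound on MCE.

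Some assumption on the data is needed, because one linear coordinate can determine a point on a curve. We assume log-concavity. This covers Gaussian, exponential and Laplace distributions and uniform distributions on convex bodies, and it requires neither symmetry nor independence. For affine heads and linear concept autoencoders of total dimension $m$, we prove
$$\sqrt{m+1}\ \le\ \sup\frac{\mathrm{FE}(A)}{\mathrm{MCE}(A)}\ \le\ \sqrt{8(m+2)},\tag{2}$$
where the supremum runs over all such instances with nonzero fidelity error.

**Contributions.**

1. **A lower bound on model completeness error.** The bound can be computed from the latent covariance and holds against every measurable head. It extends to common nonlinear encoders and to mixtures.
2. **Matching examples.** The order $\sqrt m$ is attained by PCA. The factor $\sqrt{m+1}$ is exact when the best head's residual is independent of the concepts.
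3. **A bound on shadows in every direction.** We improve the classical $O(n)$ bound on shadows of isotropic convex bodies to the optimal $O(\sqrt n)$.

## 2 Framework

We use the definitions of Kůr et al. (2026).

**Model.** A model is $f=g\circ h$, with $h\colon\mathcal X\to\mathbb R^d$ and $g\colon\mathbb R^d\to\mathbb R^N$. A random input $x$ has latent representation $Z=h(x)$.

**Concept Autoencoder.** An autoencoder $A=(E,D)$ has an encoder $E\colon\mathbb R^d\to\prod_{i=1}^k\mathbb R^{m_i}$ and a decoder $D$ in the opposite direction. Its *total dimension* is $m=\sum_i m_i$, so $m=k$ for scalar concepts. We call $A$ *linear* if $E$ is affine and $D$ minimizes reconstruction error among affine decoders.

**Errors.** The errors in (1) are defined by
$$\mathrm{RE}^2=\mathbb E\|Z-D(E(Z))\|^2,\qquad \mathrm{FE}^2=\mathbb E\|g(Z)-g(D(E(Z)))\|^2,$$
$$\mathrm{MCE}^2=\inf_\eta\mathbb E\|g(Z)-\eta(E(Z))\|^2,$$
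where $\eta$ ranges over measurable functions. For scalar outputs, the attribution error $\mathrm{ATE}(A,\varphi)$ is the root mean squared difference between $f$ and $g(D(0))+\sum_i\varphi_i$.

**Log-Concavity.** A random vector is *log-concave* if, on the affine hull of its support, it has a density $e^{-V}$ with $V$ convex and possibly infinite. Affine images of log-concave vectors are log-concave.

## 3 Overview of the Covered Methods

An encoder *reads $m$ directions* if it is a measurable function of $Qz$ for some $m\times d$ matrix $Q$. Let $A_Q$ be the linear autoencoder with encoder $z\mapsto Qz$. If $g(z)=Wz+\beta$ and $\Sigma=\operatorname{Cov}(Z)$, least squares gives
$$\mathrm{FE}(A_Q)^2=\operatorname{tr}\Big[W\big(\Sigma-\Sigma Q^\top(Q\Sigma Q^\top)^+Q\Sigma\big)W^\top\Big].\tag{3}$$

**Example: PCA.** PCA with $k$ components is a linear autoencoder with $m=k$.

**Example: Dictionaries.** Let $U$ be a fixed dictionary with $k$ rows. Up to a term independent of $v$, the objective $\|z-U^\top v\|^2$ depends on $z$ only through $Uz$. Hence NMF and $k$-means encoders read $k$ directions, given a fixed rule for ties. So does a one-layer sparse autoencoder with $k$ units.

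## 4 Completeness Lower Bounds

**Common Assumptions and Notation.** Unless stated otherwise, $Z$ is log-concave and $g$ is affine. For a random pair $(X,Y)\in\mathbb R^m\times\mathbb R$, write
$$\operatorname{lin}(Y|X)=\min_{\ell\text{ affine}}\mathbb E(Y-\ell(X))^2,\qquad \operatorname{mmse}(Y|X)=\mathbb E\operatorname{Var}(Y|X).$$

### 4.1 Model Completeness

**Theorem 1 (Fidelity bounds completeness error from below).** *Every linear concept autoencoder of total dimension $m$ satisfies*
$$\frac{\mathrm{FE}(A)}{\sqrt{8(m+2)}}\le\mathrm{MCE}(A)\le\mathrm{FE}(A).$$

The proof is in Appendix A.2.

If an encoder reads $m$ directions through $Q$, every head on its concepts is also a head on $QZ$. Therefore
$$\mathrm{MCE}(A)^2\ge\frac{\mathrm{FE}(A_Q)^2}{8(m+2)},$$
and (3) evaluates the right-hand side. If $Z$ is a mixture of log-concave components, this bound applies within each component. It thus remains true with $\mathrm{FE}(A_Q)^2$ replaced by the weighted average of (3) over the component covariances.

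### 4.2 Attribution Completeness

When $g\circ D$ is affine and scalar, Kůr et al. show that insertion, occlusion and gradient-times-input all satisfy $\mathrm{ATE}=\mathrm{FE}$. For these rules and a linear autoencoder, Theorem 1 gives
$$\mathrm{ATE}(A,\varphi)\le\sqrt{8(m+2)}\;\mathrm{MCE}(A).$$
Model completeness therefore controls attribution completeness, even when reconstruction is poor.

### 4.3 The Underlying Inequalities

Theorem 1 follows by applying the next result to each output.

**Theorem 2 (Affine versus arbitrary regression).** *If $(X,Y)$ has a log-concave density on $\mathbb R^m\times\mathbb R$, then*
$$\operatorname{lin}(Y|X)\le 8(m+2)\operatorname{mmse}(Y|X).$$

The regression function $\mathbb E[Y|X=x]$ need not be convex or concave. We tilt the joint density by $e^{\theta y}$ and by $e^{-\theta y}$ and integrate out $y$. This produces two convex potentials whose scaled difference predicts $Y$. The following theorem approximates that difference by an affine function.

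**Theorem 3 (Convex summands of a potential).** *Let $a,b$ be convex functions on a nonempty open convex set $\Omega\subseteq\mathbb R^m$, with $e^{-a-b}$ integrable. Let $\mu$ be the probability measure on $\Omega$ with density proportional to $e^{-a-b}$. Then some affine $\ell$ satisfies*
$$\int(a-b-\ell)^2\,d\mu\le m.$$

Theorems 2 and 3 are proved in Appendices A.1 and B. The same argument has a geometric consequence, proved in Appendix A.3.

**Corollary 1 (Shadows).** *Let $p$ be a log-concave probability density on $\mathbb R^n$, $n\ge2$, with identity covariance. For every unit vector $v$,*
$$\int_{v^\perp}\sup_{y\in\mathbb R}p(x+yv)\,dx\le\sqrt{8(n+1)}.$$
*If $p$ is uniform on a convex body $K$, then*
$$\operatorname{vol}_{n-1}(\operatorname{proj}_{v^\perp}K)\le\sqrt{n+1}\,\operatorname{vol}_n(K).$$

For the cube $[-\sqrt3,\sqrt3]^n$ and its diagonal, the ratio of the two volumes is $\sqrt{n/12}$, so the order is optimal.

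### 4.4 Tightness

**Proposition 1 (PCA attains the order).** *For every $m\ge1$, there are a log-concave latent distribution and a scalar linear head for which PCA with $m$ components has*
$$\mathrm{FE}=L_g\mathrm{RE}=1,\qquad \mathrm{MCE}=1/\sqrt{m+1}.$$

*Proof.* Let $n=m+1$, and let $T\in\mathbb R^n$ have independent exponential coordinates of rate one. Put $v=(1,\ldots,1)/\sqrt n$ and $Y=\langle v,T\rangle$. Let $X$ be the projection of $T$ onto $v^\perp$, written in an orthonormal basis. Take $Z=(2X,Y)$ and $g(z)=z_n$.

The covariance of $Z$ is $\operatorname{diag}(4,\ldots,4,1)$. PCA keeps $2X$ and replaces $Y$ by its mean, so $\mathrm{RE}=\mathrm{FE}=L_g=1$.

Each line parallel to $v$ meets the positive orthant in a half-line. The density of $(X,Y)$ is therefore $e^{-\sqrt n\,y}\mathbf 1\{y\ge c(x)\}$ for some function $c$. Hence $Y-c(X)$ is exponential with rate $\sqrt n$ and independent of $X$, which gives $\mathrm{MCE}^2=1/n$. ∎

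This example is extremal among those with independent residuals.

**Proposition 2 (Exact constant for independent residuals).** *In Theorem 2, suppose also that $Y-\mathbb E[Y|X]$ is independent of $X$. Then $\operatorname{lin}(Y|X)\le(m+1)\operatorname{mmse}(Y|X)$.*

The proof is in Appendix A.4.

**Both Assumptions Are Needed.** Take $m=1$ and $E(z)=z_1$.

- Without log-concavity, let $Z=(T,T^2)$ with $T$ uniform on $[-1,1]$, and let $g(z)=z_2$. Then $\mathrm{MCE}=0<\mathrm{FE}$.
- Without an affine head, let $Z$ be standard Gaussian and $g(z)=\|(z_2,\ldots,z_d)\|$. Then $\mathrm{FE}=\sqrt{d-1}$, while the Gaussian Poincaré inequality gives $\mathrm{MCE}\le1$.

## 5 Related Work

**Completeness and Nonlinear Decoding.** Yeh et al. (2020) introduced a completeness score for concepts. Kůr et al. (2026) defined the errors used here and proved (1). Barin-Pacela et al. (2026) study the advantage of nonlinear inference for sparse latent factors. Hall and Li (1993) show that regression on typical low-dimensional projections is nearly linear. Our bound holds for every projection.

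**Shadows and Perimeter.** A centered convex body with identity covariance contains the unit ball (Kannan et al., 1995). This bounds its shadows by $(n/2)\operatorname{vol}(K)$. The closest result we know is that of Eskenazis et al. (2026), who bound the total variation of an isotropic log-concave density by $O(n)$. Their bound gives order $\sqrt n$ for the *average* direction. For a prescribed direction it gives order $n$, and hence order $m$ in (2). Corollary 1 gives order $\sqrt n$ in every direction and recovers their bound by averaging. We do not use the recently proved KLS conjecture (see Bizeul et al., 2026).

**Variance of a Potential.** The inequality $\operatorname{Var}_\mu(V)\le m$ for log-concave $\mu=e^{-V}$ is due to Nguyen and to Wang; see Fradelizi et al. (2016). It implies the case $b=0$ of Theorem 3. When $a$ and $b$ are norms, Theorem 3 also follows from the (B)-inequality for even log-concave measures, which is implied by the logarithmic Brunn–Minkowski inequality. Our application needs summands that are neither even nor homogeneous.

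**Sources of the Method.** Appendix B uses the moment map of Cordero-Erausquin and Klartag (2015) and the diffusion operator of Klartag (2014). Chen and Klartag (2026) and Letwin (2026) use related third-derivative computations with constant test matrices.

We recall the strategy of Appendix B, including the test functions $\mathcal L(\mathcal L-1)u$, their density and the tensor estimate of Lemma 3, from OpenAI's 2026 manuscript on the logarithmic Brunn–Minkowski conjecture, which concerns even measures. We have not checked that recollection against the manuscript. We claim no priority for Lemmas 2–4, and we prove them in full without symmetry.

The difference function in Appendix A.1 and its pointwise bound come from Colesanti (2006). Our contribution is the passage through Theorem 3 and opposite tilts to the regression, shadow and completeness bounds.

## 6 Conclusion

For log-concave latents and affine heads, the largest possible gain from replacing the decoded head of a linear concept autoencoder has order $\sqrt m$. Fidelity error thus yields a two-sided estimate of model completeness error. Proposition 1 also shows that log-concavity alone cannot explain the small gains observed by Kůr et al.

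We have not determined the exact constant in (2), and Proposition 2 suggests that it may be $\sqrt{m+1}$. The results concern a population distribution. We do not claim that the latents of any particular network are log-concave.

### AI Use Statement

An AI system produced this paper. The proofs have not been independently refereed or formally verified.

### Reproducibility Statement

There are no experiments. Proofs omitted from the main text appear in the appendices, where external results are stated or named as they are used. References without an arXiv number are cited from memory.

## A Proofs for Section 4

This appendix assumes Theorem 3. Let $p$ be the log-concave density of $(X,Y)$, set to zero outside the interior of its support. Its marginal $\rho(x)=\int p(x,y)\,dy$ is positive exactly on an open convex set $\Omega$.

We use the Prékopa–Leindler inequality. If $0<s<1$ and nonnegative measurable functions satisfy $w((1-s)y+sy')\ge w_0(y)^{1-s}w_1(y')^s$ for all $y,y'$, then $\int w\ge(\int w_0)^{1-s}(\int w_1)^s$. In particular, marginals of log-concave functions are log-concave.

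### A.1 Proof of Theorem 2

For $\theta\ge0$, define
$$L_\pm(x)=\int e^{\pm\theta y}p(x,y)\,dy,\qquad I_\theta=\int_\Omega\sqrt{L_+L_-}\,dx.$$

**Lemma 1.** *Suppose that $\theta>0$ and $I_\theta<\infty$. Put $r=\sqrt{L_+L_-}/\rho$ and $u=\frac12\log(L_+/L_-)$. Then some affine $\ell$ satisfies*
$$\mathbb E\big[r(X)(u(X)-\ell(X))^2\big]\le mI_\theta.\tag{4}$$
*Moreover, $\theta^2\operatorname{lin}(Y|X)\le(m+2)I_\theta$.*

*Proof.* Both $L_\pm$ are positive and log-concave on $\Omega$. If either were infinite at some $x\in\Omega$, it would be infinite on $(x+\Omega)/2$, contradicting $I_\theta<\infty$. Apply Theorem 3 to $a=-\frac12\log L_-$ and $b=-\frac12\log L_+$. Since $a-b=u$ and $e^{-a-b}=r\rho$, we obtain (4).

By the definitions, $\mathbb E[e^{\pm(\theta Y-u(X))}|X]=r(X)$. The inequality $\cosh t\ge1+t^2/2$ then gives
$$\mathbb E[(\theta Y-u)^2|X]\le2(r-1).$$
By the triangle inequality and Cauchy–Schwarz,
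$$\mathbb E[(\theta Y-\ell)^2|X]\le\Big(|u-\ell|+\sqrt{2(r-1)}\Big)^2\le r\big((u-\ell)^2+2\big).$$
Take expectations and use (4) together with $\mathbb E\,r(X)=I_\theta$. ∎

It remains to choose $\theta$. Define
$$\Delta(x,z)=\sup_y\sqrt{p(x,y+z)\,p(x,y-z)},\qquad G(z)=\int\Delta(x,z)\,dx,\qquad M_j=\int|z|^jG(z)\,dz.$$
A partial supremum of a log-concave function is log-concave. Thus $\Delta$ is log-concave, and $G$ is even and log-concave.

**Moments of $G$.** Fix $x\in\Omega$ and let $q=p(x,\cdot)/\rho(x)$. For all $y,y_0,z$, log-concavity gives
$$q\Big(\frac{y+y_0+z}2\Big)\,q\Big(\frac{y+y_0-z}2\Big)\ge q(y)\sqrt{q(y_0+z)\,q(y_0-z)}.$$
Integrating over $y$ and taking the supremum over $y_0$ yields
$$\Delta(x,z)\le2\rho(x)\int q(s+z)q(s)\,ds.$$
The last integral is the density of the difference of two independent samples from $q$. Consequently,
$$M_0\le2,\qquad M_2\le4\operatorname{mmse}(Y|X).\tag{5}$$

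**Bounding $I_\theta$.** For $z=(y+y')/2$, we have
$$\sqrt{e^{\theta y}p(x,y)\cdot e^{\theta y'}p(x,-y')}\le e^{\theta z}\Delta(x,z).$$
Apply Prékopa–Leindler for each $x$ and then integrate over $x$. This gives $I_\theta\le\int e^{\theta z}G(z)\,dz$. The case $\theta=0$ shows that $M_0\ge1$, and hence $M_2>0$.

For an integrable log-concave function $G$ on $[0,\infty)$, the sequence $\frac1{j!}\int_0^\infty z^jG(z)\,dz$ is log-concave (Karlin et al., 1961). It follows that $M_{2j}/(2j)!\le M_0\,(M_2/(2M_0))^j$. Choosing $\theta^2=M_0/M_2$, we obtain
$$I_\theta\le\sum_{j\ge0}\frac{\theta^{2j}M_{2j}}{(2j)!}\le M_0\sum_{j\ge0}2^{-j}=2M_0.$$
Lemma 1 now gives
$$\operatorname{lin}(Y|X)\le2(m+2)M_2.\tag{6}$$
Combining (5) and (6) proves the theorem. ∎

### A.2 Proof of Theorem 1

Put $X=E(Z)$ and $Y_j=g(Z)_j$. Each coordinate of $D(X)$ is the $L^2$ projection of the corresponding coordinate of $Z$ onto the affine functions of $X$. Since $g$ is affine,
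$$\mathrm{FE}^2=\sum_j\operatorname{lin}(Y_j|X),\qquad\mathrm{MCE}^2=\sum_j\operatorname{mmse}(Y_j|X).$$
Successively discard coordinates of $X$ that are almost surely affine functions of the others. This changes neither error and does not increase $m$. If no coordinates remain, the errors are equal. If $Y_j$ is almost surely affine in $X$, both of its terms vanish. Otherwise $(X,Y_j)$ has a log-concave density, and Theorem 2 applies. Summing over $j$ gives the lower bound. The upper bound is (1). ∎

### A.3 Proof of Corollary 1

Choose orthonormal coordinates with last axis $v$. Then $m=n-1$ and $\operatorname{lin}(Y|X)=1$, and the integral to be bounded is $G(0)$.

Every even log-concave probability density $q$ satisfies $q(0)^2\int z^2q(z)\,dz\le\frac12$ (Hensley, 1980). Hence $G(0)^2M_2\le M_0^3/2$. Together with (6), this gives
$$G(0)^2\le(n+1)M_0^3.$$
In general, $M_0\le2$. If $p$ is uniform on $K$, then $\Delta(x,\cdot)$ equals $1/\operatorname{vol}(K)$ on an interval as long as the chord above $x$, and it vanishes elsewhere. In that case $M_0=1$. ∎

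### A.4 Proof of Proposition 2

Write $Y=c(X)+\varepsilon$ with $c(X)=\mathbb E[Y|X]$, and let $\sigma^2=\operatorname{Var}\varepsilon=\operatorname{mmse}(Y|X)$. The law of $\varepsilon$ is a translate of a conditional law of $Y$, so it has a log-concave density $q$.

Let $\lambda=\lim_{y\to\infty}-\log q(y)/y\in(0,\infty]$. We claim that $\lambda\ge1/\sigma$. If $\lambda$ is finite, then $q(y+s)\ge q(y)e^{-\lambda s}$ for $s\ge0$, so $q(y)\le\lambda\Pr(\varepsilon>y)$. The quantile function $\kappa$ of $\varepsilon$ therefore satisfies $\kappa'(t)\ge1/(\lambda(1-t))$. The right-hand side is the quantile derivative of an exponential variable of rate $\lambda$. Since $\sigma^2=\frac12\iint(\kappa(s)-\kappa(t))^2\,ds\,dt$, the claim follows.

The same argument applies to $-\varepsilon$. Thus $\mathbb Ee^{\pm\theta\varepsilon}<\infty$ for $0<\theta<1/\sigma$, and
$$L_\pm=\rho\,e^{\pm\theta c}\,\mathbb Ee^{\pm\theta\varepsilon}\quad\text{almost everywhere}.$$
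In Lemma 1, $r$ is therefore the constant $I_\theta$, and $u-\theta c$ is constant. By (4), $\min_\ell\mathbb E(c(X)-\ell(X))^2\le m/\theta^2$. Letting $\theta\uparrow1/\sigma$ gives
$$\operatorname{lin}(Y|X)=\sigma^2+\min_\ell\mathbb E(c(X)-\ell(X))^2\le(m+1)\sigma^2.\qquad∎$$

## B Proof of Theorem 3

Until B.4, assume that $a,b$ are smooth convex functions on $\mathbb R^m$ with bounded Hessians, and that $V=a+b$ satisfies $\nabla^2V\succeq\epsilon I$ for some $\epsilon>0$. After translating and adding a constant, $\mu=e^{-V}dx$ is a centered probability measure. Expectations and $\|\cdot\|_2$ refer to $\mu$. Repeated indices are summed.

### B.1 Moment Coordinates

We use the following result of Klartag (2014, Section 1, Proposition 3.1 and Remark 3.5). Let $e^{-\tilde V}$ be a centered probability density on an open ball, where $\tilde V$ is smooth on a neighborhood of the closed ball and $\nabla^2\tilde V\succeq\epsilon I$. Then there is a smooth convex $\psi$ on $\mathbb R^m$ whose gradient is a diffeomorphism onto the ball, such that
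$$\log\det\nabla^2\psi=\tilde V(\nabla\psi)-\psi,\qquad 0\prec\nabla^2\psi\preceq(4/\epsilon)I.\tag{7}$$
In particular, $\nabla\psi$ transports $e^{-\psi}$ to $e^{-\tilde V}$.

**Lemma 2.** *There is a smooth solution of (7) with $\tilde V=V$ whose gradient is a diffeomorphism of $\mathbb R^m$.*

*Proof.* Condition $\mu$ on the ball of radius $j$ and recenter it, obtaining $\mu_j$. The potentials of $\mu_j$ converge to $V$ smoothly on compact sets. Take $j$ large, and translate the corresponding solution $\psi_j$ so that its minimum $s_j$ is attained at zero.

Let $S=\{\psi_j\le s_j+1\}$, with gauge $\|\cdot\|_S$. Convexity gives $\psi_j\ge s_j-1+\|\cdot\|_S$, and $\int e^{-\psi_j}=1$ gives $\operatorname{vol}(S)\le e^{s_j+1}$. For a unit vector $v$, let $S_v$ be the projection of $S$ onto $v^\perp$, and let $\lambda_v$ be the length of the longest chord of $S$ parallel to $v$. Concavity of chord lengths gives $\operatorname{vol}(S)\ge\lambda_v\operatorname{vol}_{m-1}(S_v)/m$. Therefore
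$$\int|x\cdot v|\,d\mu_j=\int|\partial_ve^{-\psi_j}|=2\int_{v^\perp}\sup_te^{-\psi_j(\xi+tv)}\,d\xi\le2e^{1-s_j}(m-1)!\operatorname{vol}_{m-1}(S_v)\le\frac{2e^2m!}{\lambda_v}.$$
The left-hand side is bounded away from zero uniformly in $j$ and $v$. So $S$ has uniformly bounded diameter, and for some $c>0$ independent of $j$,
$$s_j-1+c|\xi|\le\psi_j(\xi)\le s_j+2|\xi|^2/\epsilon.$$
Since $\int e^{-\psi_j}=1$, the numbers $s_j$ are bounded.

On each compact set, $\psi_j$ and $\nabla\psi_j$ are now uniformly bounded. By (7), the eigenvalues of $\nabla^2\psi_j$ are bounded above and away from zero there, and the right-hand side of the equation is uniformly Lipschitz. The interior Evans–Krylov and Schauder estimates bound all derivatives locally. A subsequence therefore converges smoothly to a solution $\psi$ of (7), and dominated convergence gives $\int e^{-\psi}=1$.

The map $\nabla\psi$ is an injective local diffeomorphism. By change of variables, its image has $\mu$-measure one and is thus dense. The domain of the Legendre transform $\psi^*$ is convex and contains this image, so it is all of $\mathbb R^m$. Hence $\psi^*$ has a subgradient at every point, and $\nabla\psi$ is onto. ∎

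Put $\tau=\nabla^2\psi\circ(\nabla\psi)^{-1}$, a bounded positive definite matrix field, and write $\tau^{ij}$ for the entries of its inverse. With $V_i=\partial_iV$ and $V_{ij}=\partial_i\partial_jV$, define
$$\mathsf D_i=\tau_{ia}\partial_a,\qquad\delta_i=V_i-\partial_i,\qquad t_{ijk}=\mathsf D_k\tau_{ij}.$$
The operator $\delta_i$ is the adjoint of $\partial_i$ in $L^2(\mu)$. Under $x=\nabla\psi(\xi)$, the operator $\mathsf D_i$ is $\partial/\partial\xi_i$. Thus the $\mathsf D_i$ commute, and $t$ is fully symmetric.

Differentiating (7) gives $\tau^{jl}t_{ijl}=V_j\tau_{ij}-x_i$, which says that
$$\delta_j\tau_{ij}=x_i.\tag{8}$$
Put $t_j^{kl}=\tau^{ka}\tau^{lb}t_{abj}=-\mathsf D_j\tau^{kl}$. From $\delta_k=V_k-\tau^{kl}\mathsf D_l$ we obtain
$$\mathsf D_j\delta_k=\delta_k\mathsf D_j+t_j^{kl}\mathsf D_l+\tau_{ja}V_{ak}.\tag{9}$$
Finally, define
$$\mathcal Lu=\delta_i\mathsf D_iu=x\cdot\nabla u-\operatorname{tr}(\tau\nabla^2u),\qquad\Gamma(u,w)=\nabla u^\top\tau\nabla w,$$
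where the second formula for $\mathcal L$ uses (8). Write $\Gamma(u)=\Gamma(u,u)$. We have $\mathbb E[w\mathcal Lu]=\mathbb E\Gamma(u,w)$ whenever one of the two functions has compact support.

### B.2 The Tensor Estimate

**Lemma 3.** *For $u\in C_c^\infty(\mathbb R^m)$, put $U=\nabla^2u$, $B=\tau U\tau$ and $\zeta=\mathcal L(\mathcal L-1)u$. Then every smooth $F$ satisfies*
$$\mathbb E[F\zeta]=\mathbb E\operatorname{tr}(B\nabla^2F).\tag{10}$$
*Moreover,*
$$\mathbb E\zeta^2\ge J:=\mathbb E\operatorname{tr}(\nabla^2V\,B\tau^{-1}B).\tag{11}$$

*Proof.* Let $w=(\mathcal L-1)u=x\cdot\nabla u-u-\tau_{kb}U_{kb}$, and let $T_{ijk}=\partial_i\partial_j\partial_ku$. Using (8) on the left and direct differentiation on the right, we find
$$\delta_kB_{ik}=\tau_{ia}U_{ab}x_b-\tau_{ia}\tau_{kb}T_{abk}-t_{iab}U_{ab}=\mathsf D_iw.$$
Thus $\zeta=\delta_i\delta_kB_{ik}$, and two integrations by parts give (10).

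Since $\partial_j\delta_i=\delta_i\partial_j+V_{ij}$, every smooth compactly supported vector field $v$ satisfies
$$\mathbb E(\delta_iv_i)^2=\mathbb E[\partial_jv_i\,\partial_iv_j+V_{ij}v_iv_j].$$
Take $v_i=\mathsf D_iw$ and put $H_{ij}=\mathsf D_i\mathsf D_jw$. Drop the nonnegative term containing $\nabla^2V$. Then expand $\|\tau^{-1/2}(H-B)\tau^{-1/2}\|_F^2\ge0$. This gives
$$\mathbb E\zeta^2\ge\mathbb E\operatorname{tr}(\tau^{-1}H\tau^{-1}H)\ge2\,\mathbb E\operatorname{tr}(UH)-\mathbb E\operatorname{tr}(U\tau U\tau).\tag{12}$$

For smooth symmetric matrix fields $S$ and $M$, with $M$ compactly supported, (9) and integration by parts give
$$\mathbb E[M_{ij}\mathsf D_j\delta_kS_{ik}]=\mathbb E\big[(\partial_kM_{ij})(\mathsf D_jS_{ik})+M_{ij}t_j^{kl}\mathsf D_lS_{ik}+\operatorname{tr}(M\tau\nabla^2V\,S)\big].\tag{13}$$
For $(S,M)=(B,U)$, the left-hand side is $\mathbb E\operatorname{tr}(UH)$. For $(S,M)=(\tau,U\tau U)$, it is $\mathbb E\operatorname{tr}(U\tau U\tau)$, by (8). In both cases the last term has expectation $J$.

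Let $R_1$ and $R_2$ denote the sum of the first two integrands on the right of (13) in these two cases. Then (12) becomes
$$\mathbb E\zeta^2\ge J+\mathbb E(2R_1-R_2).$$
It suffices to show that $2R_1-R_2\ge0$ at each point.

Under a linear change $x\mapsto\Lambda x$, the indices of $\tau,t,B,\mathsf D$ transform by $\Lambda$, while those of $\partial,U,T,\tau^{-1}$ transform by $\Lambda^{-\top}$. Every contraction pairs one index of each kind, so $R_1$ and $R_2$ are invariant. We may therefore assume $\tau=I$ at the point under consideration.

Put $P_{ijk}=t_{ija}U_{ak}$, which is symmetric in $i,j$, and $q=P_{ijk}P_{ikj}$. At this point,
$$\mathsf D_jB_{ik}=T_{ijk}+P_{ijk}+P_{jki},\qquad \partial_k(U\tau U)_{ij}=T_{iak}U_{aj}+U_{ia}t_{abk}U_{bj}+U_{ia}T_{ajk}.$$
Substituting, with one bracket for each of the two integrands, gives
$$R_1=\big(|T|^2+2\langle T,P\rangle\big)+\big(\langle T,P\rangle+q+|P|^2\big),\qquad R_2=\big(2\langle T,P\rangle+q\big)+\big(|P|^2\big).$$
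The symmetrization $\bar P_{ijk}=(P_{ijk}+P_{jki}+P_{kij})/3$ satisfies $\langle T,\bar P\rangle=\langle T,P\rangle$ and $|\bar P|^2=(|P|^2+2q)/3$. Hence
$$2R_1-R_2=2|T|^2+4\langle T,P\rangle+q+|P|^2=2|T+\bar P|^2+\tfrac13\big(|P|^2-q\big).$$
This is nonnegative because $q\le|P|^2$ by Cauchy–Schwarz. ∎

### B.3 Density of the Test Functions

**Lemma 4.** *The functions $\mathcal L(\mathcal L-1)u$, with $u\in C_c^\infty(\mathbb R^m)$, are dense in the orthogonal complement of the affine functions in $L^2(\mu)$.*

*Proof.* By (10), they lie in that complement. Let $F\in L^2(\mu)$ be orthogonal to all of them. We must show that $F$ is affine. By elliptic regularity, $F$ is smooth and $\mathcal L(\mathcal L-1)F=0$.

Let $\chi(x)=\chi_0(x/R)$ for $R\ge1$, where $\chi_0\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball. Below, $K$ denotes constants independent of $R$. Since $\tau$ is bounded,
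$$\Gamma(\chi)\le K/R^2,\qquad|\mathcal L\chi|\le K\,\mathbf 1\{|x|\ge R\}.$$
Suppose that $\mathcal Lw=\lambda w$ with $\lambda\ge0$, and let $\eta\in C_c^\infty$. Testing against $\eta^2w$ and applying Cauchy–Schwarz gives
$$\mathbb E\,\eta^2\Gamma(w)\le2\lambda\,\mathbb E\,\eta^2w^2+4\,\mathbb E\,w^2\Gamma(\eta).\tag{14}$$

Now take $w=(\mathcal L-1)F$, so that $\mathcal Lw=0$. Integration by parts gives
$$\|\chi^2w\|_2^2=\mathbb E\big[F\big(w\mathcal L(\chi^4)-2\Gamma(\chi^4,w)-\chi^4w\big)\big].$$
Here $|\mathcal L(\chi^4)|\le K\chi^2$ and $|\Gamma(\chi^4,w)|\le K\chi^3\sqrt{\Gamma(w)}$. Also, (14) with $\eta=\chi^3$ gives $\mathbb E\chi^6\Gamma(w)\le K\|\chi^2w\|_2^2$. It follows that $\|\chi^2w\|_2\le K\|F\|_2$, so $w\in L^2(\mu)$. Applying (14) with $\eta=\chi$ and letting $R\to\infty$ shows that $w$ is constant.

The function $F_1=F+w\in L^2(\mu)$ then satisfies $\mathcal LF_1=F_1$, and (14) gives $\mathbb E\Gamma(F_1)<\infty$. For $u_R=\chi F_1$, we have
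$$(\mathcal L-1)u_R=F_1\mathcal L\chi-2\Gamma(\chi,F_1)\longrightarrow0\quad\text{in }L^2(\mu).$$
In particular, $\mathcal Lu_R$ stays bounded in $L^2(\mu)$. Applying (10) with both functions equal to $u_R$ yields
$$\mathbb E\big\|\tau^{1/2}\nabla^2u_R\,\tau^{1/2}\big\|_F^2=\mathbb E\big[\mathcal Lu_R\,(\mathcal L-1)u_R\big]\longrightarrow0.$$
On any fixed ball, $u_R=F_1$ for large $R$. Hence $\nabla^2F_1=0$, and $F$ is affine. ∎

### B.4 Completing the Proof

**Smooth Potentials.** For $S\succeq0$, Cauchy–Schwarz applied to $S^{1/2}B\tau^{-1/2}$ and $S^{1/2}\tau^{1/2}$ gives
$$|\operatorname{tr}(BS)|\le\sqrt{\operatorname{tr}(SB\tau^{-1}B)\,\operatorname{tr}(S\tau)}.$$
Use this for $S=\nabla^2a$ and $S=\nabla^2b$, whose sum is $\nabla^2V$. By (10), Cauchy–Schwarz and (11),
$$|\mathbb E[(a-b)\zeta]|\le\sqrt{J\;\mathbb E\operatorname{tr}(\tau\nabla^2V)}\le\|\zeta\|_2\sqrt{\mathbb E\operatorname{tr}(\tau\nabla^2V)}.$$
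The function $\mathcal LV$ is integrable, and $\mathbb E[\chi\mathcal LV]=\mathbb E\Gamma(\chi,V)\to0$ as $R\to\infty$. Therefore
$$\mathbb E\operatorname{tr}(\tau\nabla^2V)=\mathbb E[x\cdot\nabla V]=m.$$
Since $a-b$ grows at most quadratically, it belongs to $L^2(\mu)$. By Lemma 4, its component orthogonal to the affine functions has norm at most $\sqrt m$. This proves the smooth case.

**General Potentials.** Extend $a$ and $b$ by $+\infty$ outside $\Omega$ and take their lower semicontinuous hulls. The Moreau envelopes
$$a_j(x)=\inf_y\big\{a(y)+j|x-y|^2/2\big\}$$
are convex, have $j$-Lipschitz gradients, and increase pointwise to $a$. Convolve $a_j$ with an even smooth probability kernel supported in the ball of radius $1/j$, and add $|x|^2/j$. The resulting function $\tilde a_j$ satisfies
$$a_j\le\tilde a_j\le a_j+(1+|x|^2)/j.$$
Define $b_j$ and $\tilde b_j$ in the same way. The smooth case gives affine functions $\ell_j$ with
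$$\int(\tilde a_j-\tilde b_j-\ell_j)^2e^{-\tilde a_j-\tilde b_j}\le m\int e^{-\tilde a_j-\tilde b_j}.\tag{15}$$

Fix $x_0\in\Omega$. Since $e^{-a-b}$ is integrable, $a+b$ exceeds $(a+b)(x_0)+1$ on some sphere around $x_0$. By compactness, so does $a_{j_0}+b_{j_0}$ for some $j_0$. Convexity then forces $a_{j_0}+b_{j_0}$ to grow at least linearly. By dominated convergence, the right-hand side of (15) tends to $m\int_\Omega e^{-a-b}$.

On a closed ball inside $\Omega$, the functions $\tilde a_j$ and $\tilde b_j$ are uniformly bounded. Thus (15) bounds the coefficients of $\ell_j$, and a subsequence converges to an affine $\ell$. Fatou's lemma gives
$$\int_\Omega(a-b-\ell)^2e^{-a-b}\le m\int_\Omega e^{-a-b}.\qquad∎$$
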